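# Work-Efficient Black-Box Pipelines Take Time Θ(n log² n) in Procedural Choreographies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Procedural Choreographies (PC) obtain parallelism from recursion, process spawning and the independence of actions at different processes. We measure how far this mechanism goes on a basic task: passing $n$ items through $n$ stateful stages. Data are opaque, a message carries at most one datum, and an action applies the stage function at most once.

A hand-written network in the target calculus of PC needs time $O(n)$ and work $O(n^2)$. We prove that the best time for a program of core PC (without parameter lists or holes) with work $O(n^2)$ is $\Theta(n\log^2 n)$. The lower bound allows asynchrony, name mobility, unbounded local memory and recomputation. The upper bound is attained by a synchronous program shaped like merge sort. Its schedule also lowers the communication cost of network-oblivious one-dimensional stencils from $O(n\,4^{\sqrt{\log n}})$ to $O(n\log n)$, on $p\le n$ processors with latency $O(n/p)$.

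## 1 Introduction

Cruz-Filipe and Montesi introduced Procedural Choreographies (PC) as a language for composing protocols safely [3]. Procedures take processes as parameters, start new processes, and call one another. EndPoint Projection (EPP) compiles well-typed, projectable programs to deadlock-free networks of Procedural Processes (PP).

PC has no parallel operator: statements overlap whenever they involve different processes. The examples in [3,4] show that this *implicit parallelism* suits many algorithms, and EPP adds no communications to those that the programmer writes. It does not follow that the programmer can write the fastest protocol. We ask how much time is lost by programming in PC rather than directly in PP, and answer the question for pipelines.

*Example 1.* A pipeline with three stages is easy to express. For each item, we write

```
p.item -> q1.stage; q1.item -> q2.stage; q2.item -> q3.stage
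```

and implicit parallelism lets `q1` take a new item while `q3` handles the previous one.

If the number $n$ of stages is part of the input, a procedure cannot name them all. It can instead divide the $n\times n$ grid of (stage, item) pairs into quadrants and delegate these to new processes. Omitting bookkeeping and the base case, and writing `Move` for a procedure that streams data, we get:

```
Quad(p) = p start a,b,c,d;
  Move<p,a>; Quad<a>; Move<a,p>;
  Move<p,b>; Move<p,c>; Quad<b>; Quad<c>; Move<b,p>; Move<c,p>;
  Move<p,d>; Quad<d>; Move<d,p>
```

Only the middle two calls overlap, so the time is $\Theta(n^{\log 3})$. (Logarithms are binary.)

We show that `Quad` can be improved substantially, and find the order at which the improvement stops.

### 1.1 Contributions

***Upper bound.*** In the black-box cost model of § 2, we give a well-typed, projectable program that runs the pipeline in time $O(n\log^2 n)$ with work $O(n^2)$ (Theorem 1). It cuts the pipeline at places that move faster than any chain of dependencies can follow.

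***Lower bound.*** In the same model, every program of core PC with work $O(n^2)$ needs time $\Omega(n\log^2 n)$ (Theorem 2), although PP achieves $O(n)$. The bound covers all such programs for the task, whatever processes and messages they use.

***Stencils.*** The schedule behind Theorem 1 improves a network-oblivious algorithm of Bilardi et al. [1] (Theorem 3).

All proofs are in the Appendix.

## 2 Pipelines in Procedural Choreographies

***Syntax.*** We use core PC [3, § 2], omitting type annotations. A program consists of a choreography $C$ and finitely many definitions $X(\tilde q)=C_X$, where the free process names of $C_X$ are $\tilde q$.

$$
\begin{aligned}
C&::=\eta;C\ \mid\ I;C\ \mid\ \mathbf 0\\
\eta&::=p.e\to q.f\ \mid\ p\to q[l]\ \mid\ p\ \mathsf{start}\ q\ \mid\ p:q\leftrightarrow r\\
I&::=\mathsf{if}\ p.e\ \mathsf{then}\ C_1\ \mathsf{else}\ C_2\ \mid\ X\langle\tilde p\rangle
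\end{aligned}
$$

The four forms of $\eta$ send a value, send a label, start a process and introduce two processes. The name of a started process is bound in the continuation. The *width* of a program is the least $k\ge3$ such that every subterm has at most $k$ free process names. Width does not limit the number of processes running at once.

***Time and work.*** The *run* of a terminating program from a given state is the sequence of actions obtained by always executing the first statement. An action is an instance of some $\eta$ or the test of a conditional. The *work* is the number of actions.

An action has one *event* at each participating process. A *timing* assigns positive integers to events so that:

- the times of the events of each process increase strictly along the run;
- in each action, the event of the initiator $p$ is no later than the other events.

These constraints are respected by the asynchronous semantics of [3], and they leave independent actions free to overlap. A timing is *synchronous* if the events of each action are simultaneous. The *time* of a run is the minimum, over all timings, of the largest number assigned. *Synchronous time* is defined likewise, and is at least as large. We measure PP networks in the same way.

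***The task.*** States and items are called *tokens*. A function $\mathsf{step}$ maps a state and an item to a new state and a new item.

Let $\Gamma_n$ be the directed grid on $\{1,\dots,n\}^2$, where $n\ge2$. Node $(i,j)$ applies $\mathsf{step}$ to the state coming from $(i,j-1)$ and the item coming from $(i-1,j)$. The $2n$ tokens entering the grid are initially stored at one process, which must end up with the $2n$ tokens leaving it.

**Definition 1.** A *pipeline program* is a PC program that performs this task for every $n$, subject to two rules.

1. Tokens are opaque. They can be stored, copied, discarded, sent or given to $\mathsf{step}$. The program must be correct when the inputs are distinct symbols and $\mathsf{step}$ builds formal terms, and we measure its run on these inputs.
2. A message contains at most one token, and an action applies $\mathsf{step}$ at most once.

Memory, other local computation and the other contents of messages are unrestricted. A node may be evaluated several times.

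**Proposition 1.** *A PP network performs the task under the same rules in synchronous time $O(n)$ and work $O(n^2)$.*

***Diagonals and lanes.*** Node $(i,j)$ lies on *diagonal* $i-j$. For $-n\le x<n$, *lane* $x$ consists of the edges between diagonals $x$ and $x+1$, including those that enter or leave the grid. Each lane is a directed path from an input to an output, which visits its two diagonals alternately. A node on diagonal $y$ consumes and produces one token on each of the lanes $y-1$ and $y$.

We order nodes componentwise. A down-closed set meets every lane in a prefix, which gives the following fact.

> **(L)** The numbers of nodes that a down-closed set has on diagonals $y$ and $y'$ differ by at most $|y-y'|$.

## 3 A Fast Choreography

While a diagonal is idle, the lanes on its two sides can be handled by independent procedure calls. We therefore look for a schedule with idle diagonals at all scales. If these stayed in place, (L) would soon stop their neighbours as well, so we keep them moving.

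***The schedule.*** Let $L=\lceil\log n\rceil$, let $A$ be the power of two with $8L\le A<16L$, and put $w_\ell=A2^\ell$. For rounds $\tau=0,1,\dots$ and *levels* $0\le\ell<L$, define

$$o_\ell(\tau)=2^{\ell+1}\lfloor\tau/2^\ell\rfloor .$$

Diagonal $y$ is *closed by level $\ell$* in round $\tau$ if $y\equiv o_\ell(\tau)\pmod{w_\ell}$. Thus the diagonals closed by level $\ell$ rest for $2^\ell$ rounds and then jump by twice that amount.

A node is *ready* if it is unevaluated and its predecessors are evaluated. In each round, we evaluate all nodes that are ready at its start and whose diagonal is not closed.

**Lemma 1.** *All nodes are evaluated within $6\cdot2^L$ rounds. This remains true if some levels are omitted.*

***The program.*** The *side* of lane $x$ at level $\ell$ in round $\tau$ is

$$\lfloor(x-o_\ell(\tau))/w_\ell\rfloor \bmod 2 .$$

Lanes $y-1$ and $y$ have different sides exactly when level $\ell$ closes diagonal $y$.

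Each process stores $n$, a level $\ell$, a clock $\tau$, and some tokens tagged with their edges. We abbreviate the local update `p start z; z.unit -> p.f` to `do(p,f)`.

```
Run(p) = do(p,mark);
  if p.leaf then Fire<p> else (Half<p>; Half<p>)

Half(p) = p start q0,q1;
  p.head -> q0.init; p.head -> q1.init;
  do(p,pick0); Move<p,q0>; do(p,pick1); Move<p,q1>;
  Run<q0>; Run<q1>;
  do(q0,pickAll); Move<q0,p>; do(q1,pickAll); Move<q1,p>;
  do(p,tick)

Move(p,q) = if p.more
  then (p -> q[more]; p.top -> q.add; do(p,pop); Move<p,q>)
  else p -> q[end]

Fire(p) = if p.marked then (do(p,fire); Fire<p>) else 0
```

The local functions are as follows.

- `leaf` tests whether $\ell=0$. In that case, `mark` marks the nodes whose two input tokens are both present; otherwise it does nothing. `marked` tests whether a mark remains, and `fire` evaluates and unmarks one marked node.
- `head` and `init` give a child the value $n$, level $\ell-1$, clock $\tau$ and no tokens.
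- `pick0` and `pick1` select the tokens whose lanes have side 0 and side 1 at level $\ell-1$ in round $\tau$. `pickAll` selects all tokens. Procedure `Move` transfers the selected tokens one at a time.
- `tick` adds $2^{\ell-1}$ to the clock.

The main choreography tags the inputs, sets $\ell=L$ and $\tau=0$, and calls `Run<p>` six times.

**Theorem 1 (Upper bound).** *This pipeline program is well-typed and projectable. It evaluates every node once, and has work $O(n^2)$ and synchronous time $O(n\log^2 n)$.*

The program uses no introductions, since processes communicate only with their parents and children.

## 4 Optimality

**Theorem 2 (Lower bound).** *For every $k$ there is $c_k>0$ with the following property. If a pipeline program of width at most $k$ applies $\mathsf{step}$ at most $\rho n^2$ times on the input of size $n$, then its time on that input is at least*

$$c_k\,2^{-44\rho}\;n\log^2 n .$$

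**Corollary 1.** *Among pipeline programs with work $O(n^2)$, the optimal time is $\Theta(n\log^2 n)$, for both synchronous and asynchronous communication.*

***Separating a run.*** The proof uses one property of PC. A subterm may start any number of processes, but it exchanges data with the rest of the run through at most $k$ of them. Each of these brings data in once and takes data out once. The following definition records the consequences.

**Definition 2.** A *$K$-schedule of size $n$* is a finite set $E$ of *evaluations*. Each evaluation $e$ has a node of $\Gamma_n$ and an integer time $t(e)$, and every node has an evaluation.

For every evaluation $e$ of $v$ and every edge $(u,v)$ between nodes of $\Gamma_n$, one evaluation $e'$ of $u$ with $t(e')<t(e)$ is designated. We call $(e',e)$ an *arc over* $(u,v)$, with *delay* $t(e)-t(e')$.

Finally, for every $U\subseteq E$ with $|U|\ge2$, there must be a two-colouring of $E$ giving each colour to at least a third of $U$, and a set of at most $K$ integers, called *gates*, such that:

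- **(S1)** every bichromatic arc $(e',e)$ satisfies $t(e')\le\theta\le t(e)$ for some gate $\theta$;
- **(S2)** for every integer $s\ge1$, at most $Ks$ edges lie under bichromatic arcs of delay at most $s$.

**Lemma 2.** *Under any timing, the evaluations in a run of a pipeline program of width at most $k$ form a $6k$-schedule.*

***Why two logarithms.*** The following picture guides the proof. Suppose that the time is $fn$, and observe $w$ consecutive diagonals for time $w\sqrt f$. Some colouring separates this region.

If the separation crosses all the diagonals, then about $w$ tokens queue at a few processes, wasting an area of about $w^2$. If it runs along a diagonal, then that diagonal waits for time about $w\sqrt f$. By (L), it holds up about $w/\sqrt f$ neighbours, and again the wasted area is about $w^2$. A program can avoid waiting by recomputing, but then it duplicates work over a similar area.

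A fraction of about $1/\sqrt f$ is thus lost at each of $\Omega(\log n)$ scales. We prove that these losses add up, which forces $\sqrt f=\Omega(\log n)$.

*Remark 1 (Width).* The bound on width is necessary. For each fixed $n$, writing out the network of Proposition 1 gives a choreography of width $O(n)$ and time $O(n)$. Parameter lists [3,4] can hand a procedure unboundedly many processes supplied from outside, and Theorem 2 does not apply to that setting.

## 5 Network-Oblivious Stencils

In the model of [1], an algorithm is written for $v$ virtual processors. It proceeds in supersteps, each confined to aligned clusters of one power-of-two size. On a machine with $p$ processors and latency $\sigma$, each processor simulates $v/p$ consecutive virtual ones.

A superstep is free if its clusters fit within processors. Otherwise it costs $h+\sigma$, where $h$ is the largest number of constant-size messages that a processor sends or receives. The total is the *communication complexity*. A *network-oblivious* algorithm does not depend on $p$ or $\sigma$.

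The *$(n,1)$-stencil* has nodes $\langle a,t\rangle$ for $0\le a,t<n$, each depending on the nodes $\langle a',t-1\rangle$ with $|a-a'|\le1$.

**Theorem 3.** *For $n$ a power of two, the $(n,1)$-stencil has a network-oblivious algorithm, without recomputation, whose communication complexity is $O(n\log n)$ for all powers of two $1<p\le n$ and all $\sigma=O(n/p)$.*

The best earlier bound that we know for this range is $O(n\,4^{\sqrt{\log n}})$ [1, § 4.4.1]. We do not claim that Theorem 3 is optimal.

## 6 Discussion, Future and Related Work

***Choreographies.*** The study in [4] implements Quicksort, Gaussian elimination and the Fourier transform in PC, using parameter lists for the last two. It observes that implicit parallelism pipelines Gaussian elimination. Choreography extraction has been extended to networks that spawn processes [7], and the cost of a given global protocol can be analysed statically [2]. We know of no earlier tight bound on the time lost by the best choreography for a task.

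Ozone [12] lets a process execute its own actions out of order, and the calculus of [14] combines spawning with closures and first-class process names. Lemma 2 does not cover these features. The pipeline offers a quantitative test of what they add.

***Scheduling grids.*** Papadimitriou and Ullman proved trade-offs between time and communication for the grid [11]. The cost of imposing series-parallel structure on dependencies is studied in [13], and nested dataflow [6] removes the artificial dependencies of programs such as `Quad`.

Our lower bound needs nesting and limited bandwidth together. Series-parallel synchronisation alone permits $2n-1$ rounds, one per antidiagonal. Limited bandwidth alone permits the network of Proposition 1, whose stages form a path.

***Techniques.*** Lemma 1 is a delay-sequence argument, as used in packet routing [8]. Lemma 2 uses the tree separator of [9], and is related to the bounded treewidth of pushdown runs [10]. Summing holes over scales is the idea behind porosity and Carleson packing estimates in geometric measure theory; see [5]. We prove the versions that we need.

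***Recomputation.*** We have not optimised the dependence on $\rho$ in Theorem 2, and the bound becomes trivial when $\rho$ reaches $\log\log n$. The full trade-off between time and work remains open, as does the case of tokens that can be encoded rather than treated as opaque.

## A Detailed definitions and proofs

### A.1 Upper bounds

*Proof (Proposition 1).* The initial process starts $q_1$, and each $q_i$ with $i<n$ starts $q_{i+1}$, passing on a counter. The initial process then sends the $n$ states, followed by the $n$ items, down this chain.

Process $q_i$ keeps the $i$-th state and forwards the later ones. It applies $\mathsf{step}$ to each item and forwards the resulting item, except that $q_n$ stores it. Afterwards, the stored items and then the states of $q_n,\dots,q_1$ are relayed back.

In each phase, number the links in the direction of travel. If the $m$-th token crosses the $i$-th link, it can do so at time $c(i+2m)$ from the start of the phase. A constant $c$ leaves room for the tests and updates between messages. Each phase takes time $O(n)$ and work $O(n^2)$. ∎

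*Proof (Lemma 1).* Let $H=6\cdot2^L$, and suppose that some node is unevaluated at the start of round $H$. Then some node $v_H$ is ready.

Going backwards, we choose a node $v_\tau$ that is ready at the start of round $\tau$. If $v_{\tau+1}$ was already ready then, put $v_\tau=v_{\tau+1}$; its diagonal was closed in round $\tau$. Otherwise, let $v_\tau$ be a predecessor of $v_{\tau+1}$ evaluated in round $\tau$. The second case occurs at most $2n-2<2\cdot2^L$ times. The diagonal $y_\tau$ of $v_\tau$ changes by at most one per round.

Suppose that level $\ell$ closes $y_\tau$ in round $\tau$ and $y_{\tau'}$ in round $\tau'$, and that $d=\lfloor\tau'/2^\ell\rfloor-\lfloor\tau/2^\ell\rfloor\ge1$. Then

$$|y_{\tau'}-y_\tau|<(d+1)2^\ell\le2^{\ell+1}d .$$

Hence $2^{\ell+1}d-(y_{\tau'}-y_\tau)$ is a multiple of $A2^\ell$ lying strictly between $0$ and $2^{\ell+2}d$. It follows that $d>A/4\ge2L$.

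Among the $H/2^\ell$ aligned intervals of $2^\ell$ rounds, at most $1+H/(2^{\ell+1}L)$ therefore contain a round in which level $\ell$ closes $y_\tau$. They account for at most $2^\ell+H/(2L)$ rounds. Summing over the levels in use gives $H<2\cdot2^L+2^L+H/2=H$, a contradiction. ∎

*Proof (Theorem 1).* Give all processes the same record type. Every communication is between a process and one that it started, so the required connections exist. The only conditional affecting a second existing process is in `Move`, whose branches begin with distinct selections. Thus the program is well-typed and projectable.

At the start of each round, every lane has one *current* token, namely the last one produced on it (initially its input). A node is ready exactly when the current tokens of its two lanes are its inputs.

Partition the lanes into *$\ell$-classes* according to their sides at levels $\ell,\dots,L-1$. This partition is constant during each aligned interval of $2^\ell$ rounds. We claim the following. Suppose that `p` has level $\ell$, has a clock $\tau$ divisible by $2^\ell$, and holds the current tokens of an $\ell$-class (possibly empty). Then `Run<p>` performs rounds $\tau,\dots,\tau+2^\ell-1$ on that class.

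For $\ell=0$, this holds because lanes $y-1$ and $y$ share a 0-class exactly when diagonal $y$ is not closed. For $\ell>0$, each call to `Half` divides the class into its two $(\ell-1)$-classes, and the induction hypothesis applies. There is only one $L$-class, so Lemma 1 shows that the program evaluates every node exactly once.

The lanes of an $\ell$-class are pairwise incongruent modulo $w_\ell$. This holds for $\ell=L$ because $2n\le w_L$. It passes from $\ell+1$ to $\ell$ because lanes that are congruent modulo $w_\ell$ and have the same side at level $\ell$ are congruent modulo $w_{\ell+1}$. So a process of level $\ell$ holds at most $w_\ell$ tokens.

The calls `Run<q0>` and `Run<q1>` share no process. The synchronous time $T_\ell$ of `Run` at level $\ell$ thus satisfies $T_0=O(A)$ and $T_\ell\le2T_{\ell-1}+O(A2^\ell)$. Hence $T_L=O(AL2^L)=O(n\log^2 n)$.

There are $6\cdot4^{L-\ell}$ calls to `Run` at level $\ell$, holding $12n\,2^{L-\ell}$ tokens in total. A call holding $m$ tokens performs $O(m+1)$ actions outside its nested calls to `Run`. Summing over $\ell$ gives work $O(n^2)$. ∎

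*Proof (Theorem 3).* We first evaluate $\Gamma_n$ on $n$ virtual processors, for large $n$. Let $L'\le L$ satisfy $w_{L'}=2n$, and omit the levels $\ell\ge L'$ from the schedule. Start the recursion at level $L'$, and repeat it until $6\cdot2^L$ rounds have been performed. This suffices by Lemma 1.

Each $\ell$-class now contains exactly one lane for each residue modulo $w_\ell$. Store its tokens in order of residue on a cluster of $w_\ell/2$ virtual processors, and use the two halves of the cluster as children. Distributing or collecting the tokens is a permutation within the cluster, and takes one superstep. A round at level 0 takes $O(1)$ supersteps, since it combines tokens with adjacent residues.

All clusters of a level work simultaneously. Level $\ell$ therefore contributes $O(n/2^\ell)$ supersteps, in which each virtual processor sends and receives $O(1)$ messages. On $p$ processors, only levels with $w_\ell/2>n/p$ have a cost. They contribute $O(Ap)$ supersteps of cost $O(n/p+\sigma)$, for a total of $O(n\log n)$.

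This algorithm allows $\mathsf{step}$ to depend on the node. To evaluate the stencil, place $\langle a,t\rangle$ at node $(t+a+1,\ t-a+n)$ of $\Gamma_{2n}$. Its arguments are two edges away, and the nodes in between forward both values that they receive. The nodes with $t=0$ lie in distinct rows, as do those with $t=n-1$. Inputs and outputs travel unchanged along these rows. ∎

### A.2 Runs are schedules

*Proof (Lemma 2).* On symbolic inputs, different edges carry different terms. An evaluation of $v$ is an application of $\mathsf{step}$ to the terms on the edges entering $v$, and its time is that of the event performing it. Arcs record which evaluations produced its arguments. By correctness, every node has an evaluation.

Along an arc, a token is held by a sequence of processes. Each holds it from an event that *acquires* it (computes or receives it) to an event that *uses* it (sends it or gives it to $\mathsf{step}$). Times do not decrease along this sequence. The two evaluations belong to different actions, so some process holds the token between distinct events, and the delay is positive. An event acquires at most three tokens and uses at most three.

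Decompose the run into contiguous *blocks*, following the syntax and discarding empty blocks:

- the run of $\eta;C$ or $I;C$ splits into the run of its first statement and that of $C$;
- the run of a conditional splits into the test and the run of the chosen branch;
- the run of a call is that of the instantiated body.

This yields a binary tree whose leaves are actions. Call a process *shared* by a block if it acts both inside and outside the block. A single action shares at most three processes. Any other block is the run of an instance of a subterm, and the processes started in it cannot be named outside it. Its shared processes are thus denoted by free names of the subterm. Every block therefore shares at most $k$ processes.

Given $U$, descend from the root, always entering a child with the most elements of $U$. Stop at the first block $B$ containing at most $2|U|/3$ of them. This happens because a leaf contains at most one evaluation, and $B$ contains more than $|U|/3$ elements of $U$. Colour evaluations by whether they belong to $B$. The gates are the times of the first and last events in $B$ of each shared process.

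Consider an arc $(e',e)$ entering $B$. Some process $p$ acquires its token before $B$ and uses it at an event $x$ in $B$. Then $p$ is shared, and its first gate $\theta$ satisfies

$$t(e')<\theta\le t(x)\le t(e).$$

If the delay is at most $s$, then $x$ is among the first $s$ events of $p$ in $B$.

For an arc leaving $B$, some shared process $p$ acquires the token at an event $x$ in $B$ and uses it after $B$. Its last gate $\theta$ satisfies $t(e')\le t(x)\le\theta<t(e)$. If the delay is at most $s$, then $x$ is among the last $s$ events of $p$ in $B$.

This proves (S1). For (S2), there are at most $ks$ such events in each direction, and each accounts for at most three edges. ∎

### A.3 Good nodes

Fix $K$. From now on, "large" means larger than a bound depending only on $K$.

Consider a $K$-schedule $E$ of size $n$, shifted so that its first time is $0$ and its last is $T-1$. Put

$$f=T/n\ge1,\qquad \rho=|E|/n^2,\qquad \psi(E)=\log f+44\rho .$$

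We will show that $\psi(E)\ge2\log\log n-O(1)$.

For each node $v$, choose an earliest evaluation $e_v$, and let $t_v=t(e_v)$. The numbers $t_v$ increase strictly along edges.

Let $r=\lceil n^{1/8}\rceil$ and $V=\{r+1,\dots,n\}^2$. For $v\in V$, let $Q_v$ be the $r\times r$ subgrid with greatest node $v$, and put

$$v^-=v-(r,r),\qquad d_v=t_v-t_{v^-}.$$

For an evaluation $e$ of $v$, let $E(e)$ consist of $e$ and all evaluations reached from it by following arcs backwards over edges of $Q_v$. Its times lie in $(t_{v^-},t(e)]$. It is a $K$-schedule of size $r$, because colourings can be restricted to it.

A node $v\in V$ is *doubled* if it has an evaluation $e$ with $E(e)\cap E(e_v)=\emptyset$. It is *good* if it is not doubled and

$$2^{-44}fr\le d_v\le16fr .$$

**Lemma 3.** *Let $n$ be large and $\rho\le\log n$. Then there are at least $n^2/4$ good nodes, or some $v\in V$ satisfies $\psi(E(e_v))\le\psi(E)-6$.*

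*Proof.* All averages are over $v\in V$. The set $V$ meets fewer than $2(n-r)$ diagonals. On each, the sum of the $d_v$ splits into at most $r$ telescoping sums, each at most $T$. Hence $a_v=d_v/(fr)$ has average at most $2n/(n-r)\le4$.

Let $m_v$ be the number of evaluations in $E$ of nodes of $Q_v$. Each evaluation is counted at most $r^2$ times. So $m_v/r^2$ has average at most $\rho n^2/(n-r)^2\le\rho+1/44$.

Call $v$ *improving* if it is doubled or $a_v<2^{-44}$. If $v$ is doubled, then $|E(e_v)|\le m_v-r^2$. If $a_v<2^{-44}$, then $\log a_v\le a_v-44$. In all cases, $|E(e_v)|\le m_v$ and $\log a_v\le a_v$. The times of $E(e_v)$ lie in an interval of $d_v$ integers, so

$$\psi(E(e_v))\le\log f+a_v+44\,m_v/r^2-44\cdot\mathbf 1[v\text{ is improving}].$$

If at least a quarter of $V$ is improving, the right side has average at most $\psi(E)+4+1-11$, giving the second alternative. Otherwise, note that at most a quarter of $V$ has $a_v>16$, by Markov's inequality. At least $(n-r)^2/2\ge n^2/4$ nodes are then good. ∎

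**Lemma 4.** *Fix a two-colouring of $E$, and let $(u,v)$ be an edge such that $e_u$ and $e_v$ have different colours. Let $P$ be a directed path that starts at $z\in V$ and ends with this edge. Suppose that no bichromatic arc over an edge of $P$ or $Q_z$ has both its times in $[t_{z^-},t_v]$. Then $z$ is doubled.*

*Proof.* Follow arcs backwards over $P$, once from $e_v$ and once from $e_u$. All times met lie in the given interval, so neither walk changes colour. We reach two evaluations of $z$, with different colours and with times at most $t_v$.

For any evaluation $e$ of $z$ with $t(e)\le t_v$, the hypothesis makes $E(e)$ monochromatic. This applies to the two evaluations just found and to $e_z$. One of the two differs in colour from $e_z$, and it witnesses that $z$ is doubled. ∎

### A.4 Every window has a hole

In this subsection and in Lemma 6, we assume that $n$ is large and $f\le\log^2 n$.

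Let $F$ be the power of four with $f\le F<4f$, and put $\lambda=\sqrt F$. Let $N$ be the power of two with $2n\le N<4n$. Renumber the diagonals by adding $n$, and plot each node $v$ at the point (diagonal of $v$, $t_v$). All points lie in the integer box

$$\Omega=[0,N)\times[0,NF),\qquad|\Omega|\le16n^2F .$$

On one diagonal, a half-open time interval of length $2^{-44}fr$ contains at most $r$ good nodes. Otherwise, the last of them would have $d_v<2^{-44}fr$. Covering a longer interval $J$ by such intervals gives:

$$\text{if }|J|\ge Fr,\text{ then }\{y\}\times J\text{ contains at most }2^{47}|J|/F\text{ good nodes.}\tag{1}$$

A *dyadic interval* is an interval $[m2^a,(m+1)2^a)$ of integers. We use two families of subsets of $\Omega$.

- A *window of width $w$* is a product of $w$ diagonals and $\lambda w$ times, both forming dyadic intervals.
- A *slot* is a product of one diagonal and a dyadic interval of times.

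Within each family, any two members are nested or disjoint. A window of width $w$ is the union of $w$ slots of length $\lambda w$, its *columns*. A window or slot $Z$ is *sparse* if it contains at most $\delta|Z|/F$ good nodes, where $\delta=2^{-8}$.

Put $\gamma=2^{-55}$, and let $M$ be the least power of two above $3K$. A *scale* is a power of two $w$ with $\sqrt n\le w\le n$. For each scale, define

$$\Delta=\frac{\lambda w}{2M},\qquad b=\frac{\delta\Delta}{4F}=\frac{\delta w}{8M\lambda},\qquad s=\frac{\gamma w}{4M}.$$

Since $F<4\log^2 n$ and $n$ is large, these are integers and powers of two, and

$$b\le w,\qquad\lambda b\le\Delta,\qquad16Fr\le s\le\Delta/2,\qquad r^2\le\delta s/F,\qquad9Ks\le\gamma w.\tag{2}$$

**Lemma 5.** *Every window $W$ whose width $w$ is a scale satisfies at least one of the following.*

- **(a)** *$W$ contains a rectangle $R_W$ of $b$ diagonals by $\Delta$ times, at least half of which is covered by sparse windows of width $b$ inside $R_W$.*
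- **(b)** *All but at most $\gamma w$ columns of $W$ contain a sparse slot of length $s$.*

*Proof.* Let $Y$ be the set of diagonals of $W$. Divide its time interval into $M$ equal *periods*, and each period into two *halves* of length $\Delta$.

We first give a sufficient condition for (a).

> $(*)$ There are a half $J$, a diagonal $y\in Y$, and down-closed sets $D\subseteq D'$ that agree on diagonal $y$, such that every good node $z$ with $t_z\in J$ belongs to $D'\setminus D$.

Indeed, let $R_W$ be the product of $J$ with the dyadic interval of $b$ diagonals containing $y$. By (L), $D'\setminus D$ has at most $2b$ nodes on each of these diagonals. So $R_W$ contains at most $2b^2=\delta|R_W|/(2F)$ good nodes. By (2), it is tiled by windows of width $b$, and at least half of them must be sparse.

*Case 1: some diagonal $y\in Y$ has no node in some half $J$.* Let $D$ consist of the nodes plotted before $J$, and $D'$ of those plotted before or during $J$. Then $(*)$ holds.

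Assume from now on that every diagonal in $Y$ has a node in every half. The *front* of a period consists of the last node in that period on each diagonal in $Y$. These nodes lie in the second half of the period. Those on adjacent diagonals are consecutive on their lane, so they are joined by an edge.

Fix $y_0\in Y$. Let $U$ consist of the $M$ evaluations $e_v$, where $v$ is a front node on diagonal $y_0$. Take the colouring and gates given by Definition 2, and give each node $v$ the colour of $e_v$. Each colour occurs at least $M/3>K$ times in $U$. Hence there are two periods without gates whose fronts have different colours on $y_0$.

*Case 2: one of these two fronts has both colours.* It then contains an edge $(u,v)$ whose ends have different colours. Let $J$ be the second half of its period.

Suppose that $z\le u$ is good and $t_z\in J$. Since $d_z\le16Fr\le\Delta$, the interval $[t_{z^-},t_v]$ lies within the period. By (S1), no bichromatic arc has both its times there. Lemma 4 shows that $z$ is doubled, a contradiction.

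Thus $(*)$ holds for the diagonal of $u$, with $D=\{z:z\le u\}$ and with $D'$ the set of nodes plotted before or during $J$. These sets agree on that diagonal because $u$ is a front node.

*Case 3: the two fronts are monochromatic, with different colours.* Group $Y$ into $w/2$ disjoint pairs of adjacent diagonals. On the lane of each pair, choose an edge $(u,v)$ between the two fronts whose ends have different colours. The time $t_v$ lies in the time interval of $W$, at least $\Delta$ after its start.

Call an edge *quick* if it lies under a bichromatic arc of delay at most $3s$. By (S2), there are at most $3Ks$ quick edges. Call $z\in V$ *spoilt* if $Q_z$ contains a quick edge. There are at most $3Ksr^2$ spoilt nodes.

Discard the pairs whose lane contains a quick edge, and also the diagonals with more than $r^2$ spoilt nodes. This removes at most $6Ks+3Ks\le\gamma w$ diagonals.

Let $y$ be a remaining diagonal, and let $(u,v)$ be the edge chosen for its pair. Choose a dyadic interval $J$ of length $s$ inside $[t_v-2s,t_v)$. Since $2s\le\Delta$, the slot $\{y\}\times J$ lies in $W$.

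Let $z$ be a good node in this slot. It precedes $v$ on the lane, and $t_v-t_{z^-}\le2s+16Fr\le3s$. Every bichromatic arc with both times in $[t_{z^-},t_v]$ therefore lies over a quick edge. If $z$ were not spoilt, Lemma 4 applied along the lane would show that it is doubled. So $z$ is spoilt.

The slot thus contains at most $r^2\le\delta s/F$ good nodes, and (b) holds. ∎

### A.5 Adding up the holes

**Lemma 6.** *Let $n$ be large and $f\le\log^2 n$. If there are at least $n^2/4$ good nodes, then $f\ge c\log^2 n$, where $c>0$ depends only on $K$.*

*Proof.* Call a good node *regular* if it lies in no sparse window and no sparse slot. The maximal sparse windows are disjoint, so together they contain at most $\delta|\Omega|/F\le n^2/16$ good nodes. The same holds for slots. Hence at least $n^2/8$ nodes are regular.

At each scale, we *charge* the following sets, provided that they contain a regular node:

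- each window of that width satisfying (a);
- in every other window of that width, each column containing a sparse slot of length $s$.

*Each scale charges a large area.* By Lemma 5, the regular nodes outside the charged sets lie in columns of total size at most $\gamma|\Omega|$. By (1), there are at most $2^{47}\gamma|\Omega|/F\le n^2/16$ such nodes. The charged sets therefore contain at least $n^2/16$ good nodes. Applying (1) to their columns, their total size is at least

$$2^{-51}n^2F\ge\gamma|\Omega|.\tag{3}$$

*Charged windows, over all scales.* Let $W$ be a charged window. Each sparse window of width $b$ inside $R_W$ lies in a maximal sparse window $Z$, of some width $\zeta\ge b$. Since $W$ contains a regular node, $Z$ cannot contain $W$. Therefore $Z\subset W$. Moreover,

$$|Z\cap R_W|\le(b/\zeta)\,|Z| .$$

For fixed $Z$, at most one window of each scale contains $Z$. The corresponding values $b\le\zeta$ are distinct powers of two, so these bounds sum to at most $2|Z|$. Summing over the disjoint windows $Z$ gives

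$$\sum_W|R_W|/2\le2|\Omega| .$$

Since $|R_W|=b\Delta=\delta|W|/(16M^2\lambda)$, the sizes of all charged windows sum to at most $(64M^2/\delta)\,\lambda|\Omega|$.

*Charged columns, over all scales.* In each charged column, choose a sparse slot of length $s$, and let $Z$ be the maximal sparse slot containing it. The column contains a regular node, so it contains $Z$.

A fixed $Z$ arises at most once per scale. The corresponding values $s\le|Z|$ are distinct powers of two, and sum to at most $2|Z|$. A column has size $\lambda w=4M\lambda s/\gamma$. Hence the sizes of all charged columns sum to at most $(8M/\gamma)\,\lambda|\Omega|$.

There are at least $(\log n)/3$ scales. Comparing the last two estimates with (3), we obtain

$$\frac{\gamma\log n}{3}\le\Big(\frac{64M^2}{\delta}+\frac{8M}{\gamma}\Big)\lambda .$$

The result follows from $f>\lambda^2/4$. ∎

*Proof (Theorem 2).* Let $K=6k$. Choose $n_0\ge4$ such that, for $n>n_0$, Lemmas 3 and 6 apply and $2\le r<n$. With $c$ as in Lemma 6, put

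$$\kappa=\max\{2\log\log n_0,\ \log(1/c)\}.$$

We show by induction on $n\ge2$ that every $K$-schedule $E$ of size $n$ satisfies

$$\psi(E)\ge2\log\log n-\kappa .$$

For $n\le n_0$, this follows from $\psi(E)\ge0$. It is also immediate if $f>\log^2 n$ or $\rho>\log n$.

In the remaining case, apply Lemma 3. If there are at least $n^2/4$ good nodes, Lemma 6 gives the inequality. Otherwise, the induction hypothesis for some $E(e_v)$ and the bound $r\ge n^{1/8}$ give

$$\psi(E)\ge6+2\log\log r-\kappa\ge2\log\log n-\kappa .$$

Thus every $K$-schedule with at most $\rho n^2$ evaluations has $T\ge2^{-\kappa}\,2^{-44\rho}\,n\log^2 n$. By Lemma 2, this bound applies to every timing of the run. ∎

*Proof (Corollary 1).* A fixed program has fixed width. Work $O(n^2)$ implies $\rho=O(1)$, because each action applies $\mathsf{step}$ at most once. Theorems 1 and 2 then give matching bounds. ∎
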